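\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal X}
\newcommand{\En}{\mathcal E}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Tr}{\operatorname{Tr}}
\title{Quantum linear programming in matrix multiplication time\\ via a recursive interior point method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a quantum algorithm for linear programs with $n$ inequality constraints, $d$ variables and at most $r$ nonzero coefficients per constraint. For every fixed $\delta>0$ it outputs a feasible, $\eps$-optimal point in time $\tO(d^\delta(r\sqrt{nd}+d^{9/4}))$, using $\tO(d^\delta\sqrt{nd})$ row queries. The dependence on $1/\eps$ is polylogarithmic. The previous bound was $\tO(r\sqrt n\,d+d^3)$. Up to the factor $d^\delta$, our first term matches the known lower bound, and our second is the current cost of solving one dense linear system.

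The algorithm is a recursive interior point method. It reduces a problem with optimality gap $m$ to about $K$ problems with gap about $m/K^2$, each built from few new constraints. A second use of Grover search lets it take an approximate Newton step in less time than a dense matrix-vector product.
\end{abstract}

\section{Introduction}

This paper concerns linear programs (LPs)
\[
\min_x\ c^Tx\quad\text{s.t.}\quad Ax\ge b,
\]
where $A\in\R^{n\times d}$ has at most $r$ nonzero entries per row and $n$ may be much larger than $d$. Classically, every constraint has to be read, and the interior point method (IPM) of van den Brand et al.~\cite{BLL} runs in time $\tO(nd+d^{2.5})$. Apers and Gribling~\cite{AG} gave a quantum IPM that makes $\tO(\sqrt n\,d^5)$ row queries. They also observed that Grover search inside the cutting plane method of~\cite{LSW} gives $\tO(\sqrt n\,d)$ queries and time $\tO(r\sqrt n\,d+d^3)$.

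Their most basic subroutine computes a spectral approximation of $A^TA$ in time $\tO(r\sqrt{nd}+d^\omega)$, where $\omega$ is the matrix multiplication exponent. We show that, at the current value of $\omega$ and up to an arbitrarily small power of $d$, the whole LP can be solved in the time of one call to this subroutine.

We first outline the method and its implementation. We then state the results and compare them with earlier work.

\subsection{Interior point methods by recursion}

An IPM based on the Lewis weight barrier~\cite{LS} takes about $\sqrt d$ Newton steps. Sampling $d$ constraints for each of them would cost $\sqrt n\,d$ queries. We instead arrange the steps in a tree of constant depth. Each node is a \emph{residual problem}: a weighted logarithmic barrier on a short list of known constraints, to be optimized subject to all $n$ constraints. Its \emph{size} $m$ bounds the possible gain in objective value.

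To solve a residual problem we add a Lewis-type barrier, measured relative to the Hessian that the problem already has. Its weights then sum to $O(m)$ rather than $d$, so about $m$ new constraints represent it. These can be sampled with about $\sqrt{nm}$ queries. Following a path then reduces the problem to $\tO(K)$ residual problems of size $\tO(m/K^2)$, for a small power $K$ of $d$. There are thus about $\sqrt{d/m}$ problems of size $m$, and each level of the tree costs about $\sqrt{nd}$ queries.

\subsection{Quantum algorithms for the linear algebra}

The tree has about $\sqrt d$ leaves, so even one dense matrix-vector product per leaf would cost $d^{2.5}$. Our residual problems are designed so that a child's Hessian is a multiple of its parent's, up to a change of rank about $m$. For $m\ge\sqrt d$ we update the inverse by fast matrix multiplication.

Below that size we freeze an inverse $H_0^{-1}$ and store each iterate $x$ only as $H_0x$. Such an $x$ is a combination of stored columns, and any one coefficient can be computed in time $O(d)$. Grover search samples $\sqrt d$ of these columns by importance in time about $d^{7/4}$. This estimates the slacks at $x$ well enough, and the total cost is $\sqrt d\cdot d^{7/4}=d^{9/4}$.

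\subsection{Main result and discussion}

As in~\cite{AG}, we assume a starting point well inside the feasible region $P$. Specifically, we are given $x_0$ and $R\ge2$ with
\begin{equation}\label{eq:start}
B(x_0,1/R)\subseteq P\subseteq B(x_0,R),\qquad \|c\|_2\le R .
\end{equation}
The notation $\tO$ hides powers of $\log(nR/\eps)$ whose degree may depend on $\delta$. Let $\omega(a)$ be the exponent of multiplying a $d\times d^a$ matrix by a $d^a\times d$ matrix, and put
\[
\omega^*=\max\{\omega,\ \omega(1/2)+1/4\}.
\]

\begin{theorem}[Quantum IPM in matrix multiplication time]\label{thm:main}
Fix $\delta>0$. Given an LP satisfying \eqref{eq:start}, with optimal value $\mathrm{val}$, and $0<\eps\le1$, a quantum algorithm returns with high probability a vector $\tilde x$ with
\[
A\tilde x\ge b\qquad\text{and}\qquad c^T\tilde x\le\mathrm{val}+\eps .
\]
It makes $\tO(d^\delta\sqrt{nd})$ row queries and takes time $\tO\big(d^\delta(r\sqrt{nd}+d^{\omega^*})\big)$.
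\end{theorem}

The recent bounds $\omega\le9/4$~\cite{OpenAI} and $\omega(1/2)=2$~\cite{Uzn} give $\omega^*=9/4$. They are used only for this numerical value. The earlier bounds $\omega<2.372$~\cite{ADV} and $\omega(1/2)<2.05$~\cite{LGU} give $\omega^*<2.372$.

\begin{table}[ht]\centering
\begin{tabular}{l|l|l}
Method & Row queries & Time\\\hline
Classical IPM \cite{BLL} & $n$ & $nd+d^{2.5}$\\
Quantum IPM \cite{AG} & $\sqrt n\,d^5$ & $r^2\sqrt n\,d^7+d^{\omega+13/2}$\\
Quantum cutting planes \cite{AG,LSW} & $\sqrt n\,d$ & $r\sqrt n\,d+d^3$\\
Theorem~\ref{thm:main} & $d^\delta\sqrt{nd}$ & $d^\delta(r\sqrt{nd}+d^{9/4})$
\end{tabular}
\caption{High-accuracy algorithms for tall LPs, without polylogarithmic factors.}
\end{table}

For LPs on graphs the additive term drops below $d^2$.

\begin{theorem}[Difference constraints]\label{thm:graph}
If every constraint has the form $x_u-x_v\ge b_i$ or $\pm x_u\ge b_i$, then the time in Theorem~\ref{thm:main} can be replaced by $\tO(d^\delta(\sqrt{nd}+d^{3/2}))$.
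\end{theorem}

\paragraph{Lower bound.}
Solving an LP requires $\Omega(\sqrt{nd})$ row queries, and $\Omega(r\sqrt{nd})$ entry queries when $r\le d/2$~\cite{vAGGdW,AG}. For dense LPs our running time is therefore within $\tO(d^\delta)$ of the lower bound once $n\ge d^{3/2}$. Our query count is sublinear once $n\ge d^{1+\beta}$ for any fixed $\beta>0$, which answers a question in~\cite{AG}.

\paragraph{Benchmark.}
A square system $Mx=y$ can be solved to high accuracy by minimizing $\|Mx-y\|_\infty$, which is an LP with $O(d)$ constraints. Lowering the exponent $9/4$ would thus give a quantum algorithm for ill-conditioned dense linear systems that beats fast matrix multiplication. We know of no such algorithm.

\paragraph{Open questions.}
Apers and Gribling conjecture that the row query lower bound is tight. We confirm the exponents, but we do not remove the factor $d^\delta$. Like them, we assume exact arithmetic and a QRAM, and we do not analyze bit complexity.

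\subsection{Related work}

\paragraph{Quantum algorithms for tall LPs.}
The closest work is~\cite{AG}, whose model and sampling approach we adopt. Quantum algorithms based on constraint sampling solve LPs exactly, with $\tO(\sqrt n\,d^3)$ row queries~\cite{OV} or $\tO(\sqrt n\,d^2)$ row queries~\cite{Senge}. Exact solution is a stronger requirement than ours.

\paragraph{LPs in matrix multiplication time.}
For $n\approx d$, Cohen, Lee and Song~\cite{CLS} reached the current matrix multiplication time, and Jiang, Kyng and Z\"ocklein~\cite{JKZ} reached $n^{\omega+o(1)}$ for every value of $\omega$. These algorithms read the whole input. Our batched updates of the inverse follow~\cite{CLS}.

\paragraph{Techniques.}
Our barrier adapts that of Lee and Sidford~\cite{LS}. We bound it using the primal and dual programs for Lewis weights (see~\cite{GSZ}), and compute its weights by the averaging iteration of~\cite{Lee,CCLY}. Iterative refinement through residual problems comes from $\ell_p$-regression~\cite{AKPS}, and was combined with sparsification in~\cite{JLLS}. We also use sketched leverage scores~\cite{SS}, a chain of coarse spectral approximations~\cite{KLMMS}, and $\ell_2$-sampling of inner products~\cite{CHW}.

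\section{Preliminaries}

\paragraph{Notation.}
The vector $A_i\in\R^d$ is the $i$th row of $A$, assumed nonzero. We put $\|x\|_M^2=x^TMx$. For scalars or positive semidefinite matrices, $X\approx_\eta Y$ means $e^{-\eta}Y\preceq X\preceq e^\eta Y$.

\paragraph{Computational model.}
We use the model of~\cite{AG}: a classical machine that can run quantum subroutines and has a quantum-read, classical-write memory. A row query returns $(A_i,b_i)$, may be made in superposition, and takes time $O(r)$. Operations on real numbers, including Gaussian sampling, are exact and have unit cost.

\paragraph{Parameters.}
The letter $C$ denotes large absolute constants, chosen in order of appearance. We set
\[
L=p=\lceil C_\delta\log(nR/\eps)\rceil,\quad \alpha=\frac1{CL},\quad \Lambda=CL^2,\quad K=\lceil d^{\delta/C}L^C\rceil,\quad \eta=K^{-5},\quad S=K^{21}.
\]
We write $X\lesssim Y$ for $X\le L^{O(1)}Y$. The exponents here and in $K^{O(1)}$ are absolute, and $\sqrt K$ exceeds every factor hidden by $\lesssim$. The constant $C_\delta$ is chosen last, so that every quantity $nK^{O(1)}$ that occurs is at most $(3/2)^{L/2}$.

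\paragraph{With high probability.}
Each randomized step is run so that it fails with probability at most $e^{-L}$. There are $\tO(dK^{O(1)})$ such steps, so the total failure probability is inverse polynomial in $n$. We condition on success throughout.

\paragraph{Tools.}
Our only quantum subroutine is the following form of Grover search.

\begin{lemma}[{\cite[Claim 3]{AdW}}]\label{lem:sample}
Given query access to $\pi\in[0,1]^N$, a quantum algorithm samples a set containing each $i$ independently with probability $\pi_i$, using $\tO(\sqrt{N(1+\|\pi\|_1)})$ queries and additional time.
\end{lemma}

We also use four standard facts, for $0<\theta<1$.
\begin{itemize}
\item[(F1)] Let $M=M_0+\sum_iu_iu_i^T\succ0$ with $M_0\succeq0$. Keep $u_iu_i^T/\pi_i$ independently with probability $\pi_i\ge\min\{1,CL\theta^{-2}u_i^TM^{-1}u_i\}$. With high probability, the sum of these and $M_0$ is $\approx_\theta M$~\cite{Tropp}.
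\item[(F2)] A normalized Gaussian matrix with $C(k+t)/\theta^2$ rows preserves all squared norms in a fixed $k$-dimensional subspace up to $\approx_\theta$, except with probability $e^{-t}$~\cite{Woo}.
\item[(F3)] If $\|u_1\|_2,\dots,\|u_n\|_2\le1$, the Euclidean ball of radius $\varrho$ is covered by $\exp(O(\varrho^2\log(2n)/\theta^2))$ sets of diameter at most $\theta$ in the seminorm $\max_i|u_i^Tx|$. This is the dual Sudakov inequality~\cite{PT}.
\item[(F4)] Let $M_0\succeq0$. On positive definite matrices, $-\log\det M$, $\log(a^TM^{-1}a)$ and $\Tr(M_0M^{-1})$ are convex. By Cauchy--Binet, so is $y\mapsto\log\det(M_0+\sum_ie^{y_i}u_iu_i^T)$. Moreover,
\[
a^T(M+UU^T)^{-1}a=\min_\mu\big\{\|a-U\mu\|_{M^{-1}}^2+\|\mu\|_2^2\big\}.
\]
\end{itemize}

\section{Quantum algorithm for relative Lewis weights}

In this section we compute Lewis-type weights relative to a given matrix $H_*\succ0$. Let $\hat a_i$ be a positive multiple of $A_i$, and for $w\in\R^n_{\ge0}$ define
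\[
M(w)=H_*+\sum_iw_i\hat a_i\hat a_i^T,\qquad \sigma_i(w)=\hat a_i^TM(w)^{-1}\hat a_i,\qquad T(w)=\sum_iw_i\sigma_i(w).
\]
An \emph{inverse sketch} of $M\succ0$ is a matrix $\Xi$ with $K^{O(1)}$ columns such that $\|\Xi^TA_i\|_2^2\approx_{O(\eta)}A_i^TM^{-1}A_i$ for all $i$. We treat its computation as a primitive, to be implemented in Section~\ref{sec:la}. A value is \emph{accessible} if it can be computed for row $i$ with $O(1)$ row queries and time $rK^{O(1)}$.

\begin{lemma}[Relative Lewis weights]\label{lem:weights}
Suppose that $\hat a_i^TH_*^{-1}\hat a_i\le e^{4L}$ for all $i$, and that $T(w)\le B+\|w\|_1/8$ for all $w\ge0$, where $B\ge1$. Suppose we know $\tilde H_*\approx_{O(\eta)}H_*$, and that the scale of $\hat a_i$ is accessible up to $\approx_{O(\eta)}$. Then we can compute accessible weights $w\in[2^{-p},2]^n$ and an inverse sketch of $M(w)$ such that, with $\lambda_i=w_i^{1+1/p}$,
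\begin{equation}\label{eq:weights}
\sigma_i(w)\le(1+O(\eta))w_i^{1/p},\qquad \sum_i\lambda_i\le2B,\qquad \sum_i\lambda_i\le T(w)+O(\eta B).
\end{equation}
This takes $\sqrt{nB}K^{O(1)}$ row queries, time $r\sqrt{nB}K^{O(1)}$, and $K^{O(1)}$ inverse sketches. Each sketched matrix is $\tilde H_*$ plus at most $BK^{O(1)}$ positive multiples of matrices $A_iA_i^T$.
\end{lemma}

\begin{proof}
Start with $w^{(1)}_i=1/n$. For $k=1,\dots,I=\lceil L/\eta\rceil$ put
\[
(w_i^{(k+1)})^{1+1/p}=w_i^{(k)}\tilde\sigma_i^{(k)},\qquad\text{where }\tilde\sigma_i^{(k)}\approx_{O(\eta)}\sigma_i(w^{(k)}).
\]
Output the average $w$ of $w^{(1)},\dots,w^{(I)}$. Since $w_i\sigma_i(w)\le1$ for any weights, all iterates are at most $2$. Also $w_i\ge1/(nI)\ge2^{-p}$.

Let $N_k=\sum_i(w_i^{(k)})^{1+1/p}$. Separating the entries below $2^{-p}$ gives $\|w^{(k)}\|_1\le2N_k+1$. Hence $N_{k+1}\le e^{O(\eta)}T(w^{(k)})\le e^{O(\eta)}(B+N_k/4+1/8)$, and $N_k\le2B$ by induction. The function $T(w)=d-\Tr(H_*M(w)^{-1})$ is concave, so
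\[
\sum_i\lambda_i\le\frac1I\sum_{k\le I}N_k\le\frac1I+e^{O(\eta)}T(w).
\]
This proves the last two bounds. The function $\log(\sigma_i(w)/w_i^{1/p})$ is convex by (F4). At $w^{(k)}$ it equals $(1+1/p)\log(w_i^{(k+1)}/w_i^{(k)})+O(\eta)$. Averaging telescopes to at most $2\log(2n)/I+O(\eta)$, which proves the first bound.

It remains to sketch $M(u)$, where $u$ is an iterate or the average. We do so for $M(\theta u)$, doubling $\theta$ from $e^{-O(L)}$ up to $1$. Initially $H_*\preceq M(\theta u)\preceq2H_*$, and at all times $M(\theta u)\preceq M(2\theta u)\preceq2M(\theta u)$. So the previous sketch gives constant-factor estimates of the current leverage scores, and these sum to $T(\theta u)=O(B)$. Lemma~\ref{lem:sample} and (F1) give an $O(\eta)$-approximation using $BK^{O(1)}$ rows, which we sketch. Each weight is a function of one row and $K^{O(1)}$ stored vectors, so it is accessible.
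\end{proof}

\section{Residual problems}

In this section we define the problems solved by the recursion and show how to pass from one to the next. They use a function that is exactly quadratic near zero and logarithmic far away:
\[
\phi(t)=\begin{cases}t-t^2/2&t\le1/2,\\ 3/8+\frac14\log(2t)&t\ge1/2,\end{cases}
\qquad \varsigma(t)=\max\{t,1-t\}=\frac{\phi'(t)}{-\phi''(t)}.
\]
The function $\phi$ is increasing and concave, and $|\phi|\le L$ on $[-1,e^{2L}]$.

\begin{definition}\label{def:res}
A \emph{residual problem} has vectors $a_i=A_i/\tau_i$ with accessible $\tau_i>0$, and a list of at most $dK^{O(1)}$ \emph{terms}. Term $j$ has a vector $v_j=\mu_ja_{i(j)}$ with $0<\mu_j\le1$, a weight $\ell_j\ge1/S$, and a coefficient $q_j\ge0$. The task is to maximize
\[
G(x)=g^Tx+\sum_j\Big(\ell_j\phi(v_j^Tx)-\frac{q_j}2(v_j^Tx)^2\Big)\quad\text{over}\quad\X=\{x:a_i^Tx\ge-1\text{ for all }i\}.
\]
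Put $\gamma=\nabla G(0)$ and $H=-\nabla^2G(0)=\sum_j(\ell_j+q_j)v_jv_j^T$. We require $H\succ0$ and, for all $i$,
\[
\text{\emph{(R1)}}\ \ a_i^TH^{-1}a_i\le1/256,\qquad\qquad\text{\emph{(R2)}}\ \ |a_i^Tx|\le e^L\text{ on }\X.
\]
The problem has \emph{size} $m$ if its maximum $\OPT$ is at most $m$.
\end{definition}

By (R1), the ball $\|x\|_H\le8$ lies in $\X$, and on it $G(x)=\gamma^Tx-\frac12\|x\|_H^2$. In particular $\|\gamma\|_{H^{-1}}\le m+1/2$. We measure vectors by their \emph{energy}
\[
\En(x)=\sum_j\Big(\ell_j\min\{(v_j^Tx)^2,1\}+q_j(v_j^Tx)^2\Big).
\]
The function $2\phi(t/2)-\phi(t)$ equals $t^2/4$ for $t\le1/2$ and increases for $t>0$. Therefore
\begin{equation}\label{eq:energy}
2G(x/2)-G(x)\ge\En(x)/16 .
\end{equation}
For the rest of this section we fix a residual problem of size $m$, with $1\le m\lesssim d$.

\subsection{The barrier}

Write $s_i=1+a_i^Tx$ and $t_j=v_j^Tx$. Let $E(t)=0$ for $t\le1/2$, and $E(t)=2\log(2t)+1/t-2$ for $t\ge1/2$. This function is increasing and continuously differentiable, and $e^{-E}$ lies between $-\phi''$ and $-e^2\phi''$. For $x$ in the interior of $\X$ and $\rho\ge0$ define
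\begin{align*}
H(x)&=\sum_j(q_j+\ell_je^{-E(t_j)})v_jv_j^T,\\
\Phi(x,w)&=\log\det\Big(H(x)+\sum_i\frac{w_i}{s_i^2}a_ia_i^T\Big)-\log\det H-\frac p{p+1}\sum_iw_i^{1+1/p},\\
\psi(x)&=\max_{w\ge0}\Phi(x,w),\qquad\qquad \chi(x)=\frac1p\sum_i(2s_i)^{-p},\\
F_\rho(x)&=G(x)-\alpha\psi(x)-\alpha\chi(x)-\frac\rho2\|x\|_H^2 .
\end{align*}
The role of $\psi$ is to restore (R1) in directions where $H(x)$ has become small. The role of $\chi$ is to keep the slacks away from zero. We put $\gap_\rho(x)=\sup F_\rho-F_\rho(x)$, and call $x$ \emph{good} if $F_\rho(x)\ge-m$.

\begin{lemma}[Barrier bounds]\label{lem:barrier}
\begin{enumerate}
\item[(a)] $F_\rho(x)\le2G(x/2)-\En(x)/32-\alpha\chi(x)-\frac\rho2\|x\|_H^2$. In particular $\sup F_\rho\le2m$.
\item[(b)] If $x\in\frac14\X$, then $\psi(x)+\chi(x)\le K^{-3}$.
\item[(c)] If $x$ is good, then $\En(x)\le96m$, $\rho\|x\|_H^2\le6m$, $\chi(x)\lesssim m$ and all $s_i\ge1/4$. Moreover, the two inequalities assumed in Lemma~\ref{lem:weights} hold for $H_*=H(x)$, $\hat a_i=a_i/s_i$ and $B=3m$.
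\end{enumerate}
\end{lemma}

\begin{proof}
The terms with $t_j>1/2$ have total weight at most $4\En(x)$. So by (R1) and (R2) the eigenvalues $\theta_k$ of $H^{-1}H(x)$ satisfy
\begin{equation}\label{eq:eigs}
e^{-3L}\le\theta_k\le1,\qquad\sum_k(1-\theta_k)\le\En(x)/64 .
\end{equation}
Hence $\psi(x)\ge\Phi(x,0)=\sum_k\log\theta_k\ge-O(L)\En(x)$. Together with \eqref{eq:energy} and the choice of $\alpha$, this gives (a).

For (b), we have $s_i\ge3/4$ and $H(x)\preceq H$. Thus $\Phi(x,w)\le\sum_i(w_i/144-\frac p{p+1}w_i^{1+1/p})\le n144^{-p}$, while $\chi(x)\le n(2/3)^p$.

The first three bounds in (c) follow from (a). They give $(2s_i)^{-p}\le2^p$, so $s_i\ge1/4$. By \eqref{eq:eigs}, $\hat a_i^TH(x)^{-1}\hat a_i\le e^{4L}$, and at most $3m$ of the $\theta_k$ are below $1/2$. So $H(x)^{-1}\preceq2H^{-1}+Z$ for some $Z\succeq0$ of rank at most $3m$. Let $W=\sum_iw_i\hat a_i\hat a_i^T$. Then $T(w)$ is the sum of $\nu/(1+\nu)$ over the eigenvalues $\nu$ of $W^{1/2}H(x)^{-1}W^{1/2}$. By interlacing, $T(w)\le3m+2\Tr(H^{-1}W)\le3m+\|w\|_1/8$.
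\end{proof}

\subsection{A local model}

Fix a good $x$. Later $x$ will be stored implicitly, so we assume only that we have estimates $\tilde s_i$ (accessible) and $\tilde t_j$ with
\begin{equation}\label{eq:eval}
|\tilde s_i-s_i|\le\eta,\qquad|\tilde t_j-t_j|\le\eta,\qquad(1+\rho)\sum_j(\ell_j+q_j)(\tilde t_j-t_j)^2\le\eta^2m .
\end{equation}
These suffice to run Lemma~\ref{lem:weights} with the data of Lemma~\ref{lem:barrier}(c). Let $w,\lambda$ be its output, and write $M=M(w)$ and $\sigma_i=\sigma_i(w)\le2$. Put
\[
\kappa_j=\ell_je^{-E(t_j)}v_j^TM^{-1}v_j,\qquad a_i'=4a_i/\tilde s_i,\qquad\X'=\{\Delta:a_i'^T\Delta\ge-1\text{ for all }i\}.
\]
We have $\mu_js_{i(j)}\le1+t_j$, and $1+t\le3\varsigma(t)$ for all $t$. This has two consequences. First, $\kappa_j\le2\ell_je^{-E(t_j)}(1+t_j)^2=O(\ell_j)$. Second,
\begin{equation}\label{eq:scale}
v_j/\varsigma(t_j)\text{ and }v_j/\varsigma(\tilde t_j)\text{ are multiples of }a'_{i(j)}\text{ with factors in }(0,1].
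\end{equation}
Also $x+\X'\subseteq\X$. Define the concave function
\begin{equation}\label{eq:ideal}
\hat G_\rho(\Delta)=Q(\Delta)+\sum_j\hat\ell_j\,\phi\Big(\frac{v_j^T\Delta}{\varsigma(t_j)}\Big)+\sum_i\hat\lambda_i\,\phi(a_i'^T\Delta),
\end{equation}
where, with $q_j^\rho=q_j+\rho(\ell_j+q_j)$,
\begin{gather*}
Q(\Delta)=g^T\Delta-\sum_jq_j^\rho\Big(t_j\,v_j^T\Delta+\tfrac12(v_j^T\Delta)^2\Big),\\
\hat\ell_j=\varsigma(t_j)\big(\ell_j\phi'(t_j)+\alpha\kappa_jE'(t_j)\big),\qquad\hat\lambda_i=\alpha\big(2\lambda_i+(2s_i)^{-p}\big)\frac{\tilde s_i}{4s_i}.
\end{gather*}
Note that $\ell_j/4\le\hat\ell_j=O(\ell_j)$ and $\sum_i\hat\lambda_i\lesssim m$. Put $\eps_0=m/K^4$.

\begin{lemma}[Local model]\label{lem:model}
We have $\gap_\rho(x)\le\Lambda\max_{\X'}\hat G_\rho+\eps_0$. For every $\Delta\in\X'$,
\[
F_\rho(x+\Delta/\Lambda)\ge F_\rho(x)+\hat G_\rho(\Delta)/\Lambda-\eps_0 .
\]
\end{lemma}

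The proof compares one-dimensional functions with $\phi$.

\begin{lemma}\label{lem:1d}
Let $f$ be continuously differentiable on an interval containing $0$, with $f(0)=0$, $f'(0)=1$ and $f'>0$.
\begin{enumerate}
\item[(a)] If $(1/f'(u)-1)/u\ge4/\Lambda$ for all $u\ne0$, then $f(u)\le\Lambda\phi(u/\Lambda)$.
\item[(b)] Let $D\ge1$ with $4DL\le\Lambda$. If $|f'(u)-1|\le D|u|$ for $|u|\le1/(2D)$, then $f(u/\Lambda)\ge\phi(u)/\Lambda$ for all $u\in[-1,e^{2L}]$ at which the left side is defined.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $u\ge0$ we have $f'(u)\le1/(1+4u/\Lambda)\le\phi'(u/\Lambda)$. For $u\le0$ we have $f'(u)\ge1+4|u|/\Lambda\ge\phi'(u/\Lambda)$. Integrate from $0$.

(b) Let $u_1=\Lambda/(2D)\ge2L$. On $[-1,0]$ we have $f'(u/\Lambda)\le1+|u|=\phi'(u)$. On $[0,u_1]$ we have $f'(u/\Lambda)\ge\max\{1-u,1/2\}\ge\phi'(u)$. Integrating proves the claim up to $u_1$. Beyond it, $\Lambda f(u/\Lambda)\ge u_1/2\ge L\ge\phi(u)$.
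\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:model}]
For $x+\Delta$ in the interior of $\X$, put $y_i=a_i^T\Delta/s_i$ and $e_j=E(t_j+v_j^T\Delta)-E(t_j)$. We first bound $\psi(x+\Delta)$ from both sides.

By the convexity in logarithmic weights in (F4),
\[
\psi(x+\Delta)\ge\Phi(x+\Delta,w)\ge\Phi(x,w)-\sum_j\kappa_je_j-2\sum_iw_i\sigma_i\log(1+y_i).
\]
By \eqref{eq:weights}, $\sum_i|\lambda_i-w_i\sigma_i|=O(\eta m)$. If $x+\Delta$ is good, then $|\log(1+y_i)|\le2L$, so
\begin{equation}\label{eq:psi-low}
\psi(x+\Delta)\ge\Phi(x,w)-\sum_j\kappa_je_j-2\sum_i\lambda_i\log(1+y_i)-O(L\eta m).
\end{equation}
For the other direction, apply $\log\det M'\le\log\det M+\Tr(M^{-1}(M'-M))$ to the matrix $M'$ in $\Phi(x+\Delta,w')$, and maximize over $w'$. This gives
\[
\psi(x+\Delta)\le\Phi(x,w)+\frac p{p+1}\sum_i\lambda_i-T(w)+\sum_j\kappa_j(e^{-e_j}-1)+\sum_i\frac{\sigma_i^{p+1}(1+y_i)^{-2p-2}}{p+1}.
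\]
By \eqref{eq:weights}, $\sigma_i^{p+1}\le(1+O(p\eta))\lambda_i$. So if all $y_i\ge-1/p$, then
\begin{equation}\label{eq:psi-up}
\psi(x+\Delta)\le\Phi(x,w)+\sum_j\kappa_j(e^{-e_j}-1)+\sum_i\lambda_i\frac{(1+y_i)^{-2p-2}-1}{p+1}+O(\eta m).
\end{equation}
Taking $\Delta=0$ shows that $\Phi(x,w)\le\psi(x)\le\Phi(x,w)+O(\eta m)$.

For good $x+\Delta$, it follows from \eqref{eq:psi-low} that $F_\rho(x+\Delta)-F_\rho(x)$ is at most $O(L\eta m)$ plus
\begin{multline}\label{eq:sandwich}
Q(\Delta)+\sum_j\Big[\ell_j\big(\phi(t_j+v_j^T\Delta)-\phi(t_j)\big)+\alpha\kappa_je_j\Big]\\
+\alpha\sum_i\Big[2\lambda_i\log(1+y_i)+(2s_i)^{-p}\frac{1-(1+y_i)^{-p}}p\Big].
\end{multline}
If all $y_i\ge-1/p$, then by \eqref{eq:psi-up} the same difference is at least $-O(\eta m)$ plus a modified version of \eqref{eq:sandwich}. In that version $e_j$ is replaced by $1-e^{-e_j}$, and $2\log(1+y_i)$ by $(1-(1+y_i)^{-2p-2})/(p+1)$.

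In both versions, the $j$th bracket is $\hat\ell_jf_j(u)$ with $u=v_j^T\Delta/\varsigma(t_j)$, and $\alpha$ times the $i$th bracket is $\hat\lambda_if_i(u)$ with $u=a_i'^T\Delta$. The functions $f_j,f_i$ vanish at $0$, have derivative $1$ there, and have positive derivative everywhere. We check Lemma~\ref{lem:1d}(a) for the original version, and (b) with $D=O(L)$ for the modified one.

For $f_i$ we have $u/y_i\in[3,5]$, and $f_i'$ is a convex combination of powers $(1+y_i)^{-k}$ with $1\le k\le2p+3$. Both conditions follow.

For $f_j$, let $h=\phi'+\beta E'$ with $\beta=\alpha\kappa_j/\ell_j=O(\alpha)$. For $t>1/2$ we have $E'(t)=(2t-1)/t^2$, so $0\le E'\le8\phi'$ and $|E''|\le8|\phi''|$. The derivative of $1/\phi'$ lies in $[1/4,4]$ on $[-1,\infty)$. Hence $(1/h)'=\Theta(1)$ there, and $\varsigma h=\Theta(1)$. In the original version $f_j'(u)=h(t_j+\varsigma(t_j)u)/h(t_j)$, so $1/f_j'(u)=1+\Theta(1)u$. This gives the condition in (a). The modification multiplies the part $\beta E'$ of $h$ by $e^{-e_j}$, which is $1+O(|u|)$ for small $u$. This gives the condition in (b).

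Finally, $Q(\Delta)\le\Lambda Q(\Delta/\Lambda)$ by concavity. Summing, for good $x+\Delta$ we get $F_\rho(x+\Delta)-F_\rho(x)\le\Lambda\hat G_\rho(\Delta/\Lambda)+\eps_0$, and $\Delta/\Lambda\in\X'$. The supremum of $F_\rho$ may be taken over good points, so the first claim follows. For the second, apply the modified version to the step $\Delta/\Lambda$. It has $y_i\ge-1/p$, and the arguments of $\phi$ in \eqref{eq:ideal} lie in $[-1,e^{2L}]$ by \eqref{eq:scale} and (R2).
\end{proof}

\subsection{Sampling the model}

The model $\hat G_\rho$ involves all $n$ rows and unknown quantities. We turn it into a function $G'$ in two steps. First, replace $s_i,t_j,\kappa_j$ by estimates throughout \eqref{eq:ideal} and its coefficients. The inverse sketch of $M$ gives $\kappa_j$ up to $\approx_{O(\eta)}$, and this is needed only when $\tilde t_j>1/2$. The weight $\hat\lambda_i$ becomes an accessible value $\lambda_i'\approx_{O(p\eta)}\hat\lambda_i$. Second, keep summand $i$ with probability $\pi_i=\min\{1,S\lambda_i'\}$ and give it weight $\lambda_i'/\pi_i$. By Lemma~\ref{lem:sample} this takes $\sqrt{nm}K^{O(1)}$ queries.

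\begin{lemma}[The next residual problem]\label{lem:child}
With high probability the following hold.
\begin{enumerate}
\item[(a)] If $\Delta\in\X'$ and $\max\{G'(\Delta),\hat G_\rho(\Delta)\}\ge-m$, then $|G'(\Delta)-\hat G_\rho(\Delta)|\le\eps_0$.
\item[(b)] Maximizing $\Lambda G'$ over $\X'$ is a residual problem, except that the bound in \emph{(R2)} may grow by a factor $40$. It has $\lesssim Sm$ new terms, of total weight $\lesssim m$.
\item[(c)] A term with $\tilde t_j\le1/2$ contributes to $-\nabla^2G'(0)$ exactly $1+\rho$ times its contribution to $H$. There are $O(Sm)$ other existing terms, and for these the factor lies in $[e^{-3L}(1+\rho),2(1+\rho)]$.
\end{enumerate}
\end{lemma}

Part (a) has to hold for a $\Delta$ that depends on the sample. We therefore show that vectors of energy about $m$ have about $m$ degrees of freedom.

\begin{lemma}\label{lem:net}
Let $1\le B\le e^L$. Let $\mathcal P$ be a finite set of vectors with $\En(\Delta)\le B$ and $\max_i|a_i^T\Delta|\le2e^L$, at pairwise distance at least $\eta$ in the norm $\max_i|a_i^T\Delta|$. Then $\log|\mathcal P|\lesssim B/\eta^2$.
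\end{lemma}

\begin{proof}
Keep each weight $\ell_j$ with probability $\min\{1,CL\ell_j\}$, divided by that probability, and leave the $q_j$ unchanged. The surviving weights $\tilde\ell_j$ are at least $1/(CL)$. By (F1) and Markov's inequality, in some outcome the new Hessian satisfies $\tilde H\succeq H/2$ and at least half of $\mathcal P$ has new energy at most $10B$. For such a $\Delta$, let $J$ be the set of surviving terms with $|v_j^T\Delta|>1$. Then $\sum_{j\in J}\tilde\ell_j\le10B$, so $|J|\lesssim B$. Write
\[
\Delta=\tilde H^{-1}\sum_{j\in J}\tilde\ell_j(v_j^T\Delta)v_j+\Delta_2 .
\]
Expanding $\tilde H\Delta$ shows that $\|\Delta_2\|_{\tilde H}^2\le10B$. Also $\|a_i\|_{\tilde H^{-1}}\le1$. The first summand is determined up to distance $\eta/4$ by $J$ and by the values $v_j^T\Delta$, $j\in J$, rounded to multiples of $\eta/(C\sqrt B)$. There are $e^{O(L|J|)}$ choices of these. By (F3), $\Delta_2$ lies in one of $\exp(O(LB/\eta^2))$ sets of diameter $\eta/4$. Distinct points of $\mathcal P$ cannot agree in all these data.
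\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:child}]
(a) Let $\En_\rho(\Delta)=\En(\Delta)+\rho\|\Delta\|_H^2$ and $\mathcal D=\{\Delta\in\X':\En_\rho(\Delta)\le Km\}$. We first bound the error on $\mathcal D$.

By \eqref{eq:eval} and Cauchy--Schwarz, the error in $Q$ is at most $\eta\sqrt{m\En_\rho(\Delta)}$. The weight and scale of term $j$ have relative error $O(\zeta_j)$, where $\zeta_j=|\tilde t_j-t_j|+\eta\mathbf 1[t_j>1/4]$. Here $\sum_j\ell_j\zeta_j^2=O(\eta^2m)$ by \eqref{eq:eval} and Lemma~\ref{lem:barrier}(c). The value of that term therefore changes by $O(L)\ell_j\zeta_j\min\{|v_j^T\Delta|,1\}$. These changes sum to $\lesssim\eta\sqrt K\,m$. Replacing $\hat\lambda_i$ by $\lambda_i'$ costs $\lesssim\eta m$.

For a fixed $\Delta$, the sampling error is a sum of independent centered variables. Each is bounded by $L/S$, and the total variance is $\lesssim m/S$. By Lemma~\ref{lem:net}, $\mathcal D$ contains an $\eta$-net whose cardinality has logarithm $\lesssim Km/\eta^2$. Since $S=K/\eta^4$, Bernstein's inequality bounds the error by $\lesssim\eta m$ on the whole net. The sampled weights also sum to $\lesssim m$, and $\phi$ is $2$-Lipschitz on $[-1,\infty)$. So the bound extends to $\mathcal D$. Altogether the error on $\mathcal D$ is $\lesssim\eta\sqrt K\,m$, hence at most $\eps_0$.

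Now let $\Delta\in\X'$ have $\En_\rho(\Delta)\ge Km$. The terms with $t_j>1/2$ have total weight $O(m)$, and the others have $\varsigma(t_j)\le2$. The argument for \eqref{eq:energy} thus gives $2\hat G_\rho(\Delta/2)-\hat G_\rho(\Delta)\ge Km/256-O(m)$. Lemma~\ref{lem:model} and $\gap_\rho(x)\le3m$ give $\hat G_\rho\le4\Lambda m$ on $\X'$. Hence $\hat G_\rho(\Delta)<-2m$. In particular $G'<-m$ where $\En_\rho=Km$. Since $G'$ is concave and $G'(0)=0$, the same holds farther out on each ray. So every $\Delta$ in (a) lies in $\mathcal D$.

(b) The conditions on the vectors and weights of the terms follow from \eqref{eq:scale} and $\hat\ell_j\ge\ell_j/4$, which also holds for the estimated weights. The bounds on the new terms follow from $\sum_i\lambda_i'\lesssim m$. For (R2), use $x+\X'\subseteq\X$ and $\tilde s_i\ge1/5$. For (R1), note that $\lambda_i\ge w_i/2$. So before sampling, the negative Hessian at $0$ dominates $\Omega(\alpha)M$, and by (F1) it still does afterwards. As $\sigma_i\le2$, each $a_i'$ has squared norm $O(1/\alpha)$ in its inverse. Multiplication by $\Lambda$ restores (R1).

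(c) If $\tilde t_j\le1/2$, then $\phi'(\tilde t_j)=\varsigma(\tilde t_j)$ and $E'(\tilde t_j)=0$. The coefficient of $v_jv_j^T$ is then $q_j^\rho+\ell_j=(1+\rho)(q_j+\ell_j)$. Otherwise it is $q_j^\rho+(1+O(\alpha))\ell_j/(4\tilde t_j^2)$. The terms of the second kind have total weight $O(m)$, and each has weight at least $1/S$.
\end{proof}

\section{Recursive path following}

In this section we solve residual problems using three primitives. The first is the inverse sketch. The second, \textsc{Evaluate}, returns estimates \eqref{eq:eval} at a good point. The third, \textsc{Newton}, applies when $m\le1$ and returns $x$ with $\|x-H^{-1}\gamma\|_H^2\le m/K$.

\begin{center}\fbox{\parbox{0.92\textwidth}{
\textbf{Algorithm 1:} \textsc{Solve}$(G,m)$
\begin{enumerate}
\item If $m\le1$, return the output of \textsc{Newton}.
\item Set $x=0$ and $\rho=4K^2m$.
\item While $\rho>e^{-3L}$, replace $\rho$ by $(1-1/K)\rho$ and repeat $\lceil\Lambda^3\rceil$ times:
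\begin{enumerate}
\item Call \textsc{Evaluate}, compute the weights of Lemma~\ref{lem:weights}, and sample $G'$.
\item Set $\Delta=\textsc{Solve}(\Lambda G',\,4\Lambda^4m/K^2)$ and replace $x$ by $x+\Delta/\Lambda$.
\end{enumerate}
\item Return $x/2$.
\end{enumerate}}}
\end{center}

A child's size lies between $m/K^2$ and $m/K$. So for $m=O(dL)$ the recursion has depth $h=O(1/\delta)$.

\begin{theorem}[Solving residual problems]\label{thm:solve}
Let $G$ be a residual problem of size $m=O(dL)$ that satisfies \emph{(R2)} with bound $40^{-h}e^L$. With high probability, \textsc{Solve} returns $x\in\X$ with
\[
G(x)\ge\OPT/8-m/K .
\]
At a level where the size is $m'$ there are $\tO(\sqrt{d/m'})$ calls. Each call uses the primitives $K^{O(1)}$ times. Sampling takes $\tO(\sqrt{nd}K^{O(1)})$ row queries in total, and time $\tO(r\sqrt{nd}K^{O(1)})$.
\end{theorem}

\begin{proof}
We prove the guarantee by induction from the leaves. If $m\le1$, then $\|\gamma\|_{H^{-1}}\le3/2$. So $H^{-1}\gamma$ and the output lie in the ball where $G$ is quadratic. By concavity $H^{-1}\gamma$ is the maximizer, and the output loses at most $m/K$.

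Let $m>1$. We show that $\gap_\rho(x)\le m/K^2$ at each test of the while loop, and $\gap_\rho(x)\le3\Lambda^2m/K^2$ at all times. Since $F_\rho(0)\ge-K^{-3}$, all iterates are then good. Initially, Lemma~\ref{lem:barrier}(a) gives
\[
F_\rho(y)\le\gamma^Ty-\tfrac\rho2\|y\|_H^2\le\|\gamma\|_{H^{-1}}^2/(2\rho)\le m/(2K^2)\quad\text{for all }y,
\]
so the claim holds at $x=0$.

\emph{Changing $\rho$.} Let $\rho'=(1-1/K)\rho$. The point $x$ stays good because $F_{\rho'}\ge F_\rho$. Form the models for $\rho$ and $\rho'$ from the same estimates and weights. Then
\begin{align*}
\hat G_{\rho'}(\Delta)&=\hat G_\rho(\Delta)+\frac\rho K\Big(x^TH\Delta+\frac12\|\Delta\|_H^2\Big)\\
&\le\hat G_\rho(\Delta)+\frac\rho4\|\Delta\|_H^2+\frac{2\rho\|x\|_H^2}{K^2}\ \le\ 2\hat G_\rho(\Delta/2)+\frac{12m}{K^2}.
\end{align*}
The last step uses Lemma~\ref{lem:barrier}(c) and the concavity of $\hat G_\rho+\frac\rho2\|\cdot\|_H^2$. Lemma~\ref{lem:model} gives $\max\hat G_\rho\le\Lambda(\gap_\rho(x)+\eps_0)$. Applying it again for $\rho'$ yields $\gap_{\rho'}(x)\le3\Lambda^2m/K^2$.

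\emph{Recentering.} Suppose $\gap_\rho(x)\le3\Lambda^2m/K^2$, and put $\bar m=4\Lambda^3m/K^2$. By Lemmas~\ref{lem:model} and~\ref{lem:child}(a), $\max G'\le\bar m$, so the recursive call has the size it is given. By induction $G'(\Delta)\ge\max G'/8-\bar m/K$. The same two lemmas then give
\[
\gap_\rho(x+\Delta/\Lambda)\le\Big(1-\frac1{8\Lambda^2}\Big)\gap_\rho(x)+\frac{\bar m}K .
\]
The fixed point of this recurrence is $32\Lambda^5m/K^3\le m/(2K^2)$. So the gap stays below $3\Lambda^2m/K^2$, and it is at most $m/K^2$ after $\lceil\Lambda^3\rceil$ steps.

\emph{The output.} Let $x^*$ maximize $G$. By \eqref{eq:energy} and (R2), $\|x^*\|_H^2\le e^{2L}\En(x^*)\le32e^{2L}m$. At the end $\rho\le e^{-3L}$, so Lemma~\ref{lem:barrier}(a,b) gives
\[
2G(x/2)\ge F_\rho(x)\ge F_\rho(x^*/4)-m/K^2\ge\OPT/4-3m/K^2 .
\]

\emph{Cost.} The while loop runs $O(KL)$ times. Hence depth $k\le h$ has $\tO(K^k)$ calls, each of size $m'=\tO(dK^{-2k})$. This is $\tO(\sqrt{d/m'})$ calls. Each internal call samples with $\sqrt{nm'}K^{O(1)}$ queries. The scales $\tau_i$ remain accessible, being products of at most $h+1$ accessible factors.
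\end{proof}

\section{Implementing the primitives}\label{sec:la}

In this section we bound the cost of the linear algebra. The algorithm keeps track of $\gamma$ rather than $g$.

\begin{theorem}[Cost of the linear algebra]\label{thm:la}
The primitives and the construction of the subproblems in Theorem~\ref{thm:solve} can be implemented in total time $\tO(d^{\omega^*+o(1)}K^{O(1)})$, with no further row queries.
\end{theorem}

Let $m_0$ be the size at the first level where the size is at most $K^2\sqrt d$. Then $m_0\ge\sqrt d$. We refer to the calls at this level as \emph{anchors}.

\subsection{Above the anchors}

Down to and including the anchors, each call receives $H^{-1}$ and the vectors $H^{-1}v_j$ of all its terms. At the root these cost $d^{\omega+o(1)}K^{O(1)}$.

Above the anchors, vectors are stored explicitly and \textsc{Evaluate} is exact. By Lemmas~\ref{lem:weights} and~\ref{lem:child}, every matrix to be sketched, and every child's Hessian, differs from a multiple of $H$ by $mK^{O(1)}$ known rank-one matrices. For $m=d^a$, the Woodbury identity updates the stored data in time $d^{\omega(a)+o(1)}K^{O(1)}$. By (F2), an inverse sketch of $M=V^TV$ is
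\begin{equation}\label{eq:JL}
\Xi=M^{-1}V^T\Gamma,
\end{equation}
where $\Gamma$ is a normalized Gaussian matrix with $O(L/\eta^2)$ columns.

A level thus costs $\tO(d^{(1-a)/2+\omega(a)+o(1)}K^{O(1)})$. The function $\omega(a)$ is convex~\cite{LR}, so on $[1/2,1]$ the exponent $(1-a)/2+\omega(a)$ is at most $\omega^*$. A root size above $d$ adds only a factor $L^{O(1)}$.

\subsection{At and below the anchors}

Fix an anchor and call its terms \emph{old}. Write its Hessian as $H_0=V_0^TV_0$, with one row of $V_0$ per old term. In a descendant we rescale $H_0$ by the product of the factors $\Lambda(1+\rho)$ on the path to it. An old term is \emph{plain} as long as its value has not exceeded $1/2$ at any current iterate on this path. By Lemma~\ref{lem:child}(c), a plain term contributes equally to $H$ and $H_0$.

The sizes in the anchor's subtree sum to $\tO(m_0)$. So at most $k=\tO(\sqrt dK^{O(1)})$ rows are ever sampled, or ever belong to a non-plain old term. Every matrix that we must invert has the form
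\begin{equation}\label{eq:form}
M=V^TV+UU^T .
\end{equation}
Here $V$ is $V_0$ with the rows in a set $J$ rescaled by positive factors, $|J|\le k$, and $U$ has at most $k$ columns, each a multiple of a row of $A$. For $M=H$ we also have
\begin{equation}\label{eq:trace}
\|a_i\|_{H_0^{-1}}=O_\delta(1),\qquad\Tr(H_0^{-1}UU^T)=\tO(m_0),\qquad V^TV\succeq e^{-3hL}H_0 .
\end{equation}
Indeed, $a_i$ grows by at most a factor $20$ per level, and the other two bounds follow from Lemma~\ref{lem:child}(b,c).

\paragraph{Storing vectors.}
We store $x$ as $z=H_0x$. For an old term, $v_j^Tx=(H_0^{-1}v_j)^Tz$ can be computed exactly in time $O(d)$. The current data of a plain term are recovered in time $\tO(d)$ from its values at the ancestors' iterates.

Let $r_0\in\R^d$. By the Woodbury identity, $x=(V^TV)^{-1}r_0$ is stored as $r_0$ plus a combination of the rows in $J$. Finding that combination takes one $k\times d\times k$ product and one $k\times k$ inversion.

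For plain terms we use $\tilde t_j=t_j$. Such a term changes the gradient by $-(1+\rho)(\ell_j+q_j)t_jv_j$. Hence
\begin{equation}\label{eq:grad}
\nabla G'(0)=\gamma-(1+\rho)z+(\text{a known combination of the rows of non-plain and new terms}),
\end{equation}
which takes time $\tO(kd)$. The anchor converts its own output back by one multiplication with $H_0^{-1}$.

\begin{lemma}[Estimating inner products]\label{lem:est}
Suppose we are given $z=H_0x$, a set $J$ of at most $k$ old terms, and a bound $B\ge\sum_{j\notin J}(V_0x)_j^2$. Let $\nu=\tO(\sqrt dK^{O(1)})$. In time $\tO(d^{7/4}K^{O(1)})$ we can compute $O(L)$ vectors such that, with high probability, for every $i$ the median of their inner products with $A_i$ is within $2\|A_i\|_{H_0^{-1}}\sqrt{B/\nu}$ of $A_i^Tx$.
\end{lemma}

\begin{proof}
Let $u=V_0x$, and let $y_j$ be the $j$th column of the stored matrix $H_0^{-1}V_0^T$. Then $x=\sum_ju_jy_j$ and $u_j=y_j^Tz$. Sample $j$ with probability $\pi_j=1$ if $j\in J$, and $\pi_j=\min\{1,\nu u_j^2/B\}$ otherwise. Let $\tilde x$ be the sum of $u_jy_j/\pi_j$ over the sample. Then $A_i^T\tilde x$ has mean $A_i^Tx$ and variance at most
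\[
\frac B\nu\sum_j(A_i^Ty_j)^2=\frac B\nu\|A_i\|_{H_0^{-1}}^2 .
\]
Chebyshev's inequality and $O(L)$ independent repetitions give the accuracy claim. There are $dK^{O(1)}$ old terms, $\|\pi\|_1\le k+\nu$, and each $\pi_j$ takes time $O(d)$. By Lemma~\ref{lem:sample}, the sampling takes time $\tO(d\sqrt{d(k+\nu)}K^{O(1)})$.
\end{proof}

\paragraph{\textsc{Evaluate}.}
First find all previously plain terms with $t_j>1/2$, using Lemma~\ref{lem:sample} with probabilities in $\{0,1\}$. This also takes time $\tO(d^{7/4}K^{O(1)})$. Let $J$ be the set of non-plain old terms. The remaining old terms have $t_j\in[-1,1/2]$, so Lemma~\ref{lem:barrier}(c) allows $B=102m/(1+\rho)$. Use exact values for the old terms. For the slacks and the new terms, use Lemma~\ref{lem:est} with $\nu=\tO(m_0/\eta^2)$. Then \eqref{eq:trace} gives \eqref{eq:eval}, and $\tilde s_i$ is accessible.

\paragraph{A reusable embedding.}
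Let $\gamma_0$ be the anchor's gradient. For sets $I$ of rows and $J$ of old terms, of size at most $k+1$, consider the subspace
\[
V_0H_0^{-1}\operatorname{span}\{\gamma_0,\ A_i:i\in I\}+\R^J .
\]
There are $e^{O(kL)}$ such subspaces, each of dimension $O(k)$. By (F2), one Gaussian matrix $\Gamma$ with $\tO(k/\eta^2)$ columns embeds all of them. We may therefore reuse it on adaptively chosen inputs. Each anchor computes $H_0^{-1}V_0^T\Gamma$ once. There are $\tO(d^{1/4})$ anchors, so this costs $\tO(d^{1/4+\omega(1/2)+o(1)}K^{O(1)})$ in total.

For a matrix \eqref{eq:form}, put $Y=(V^TV)^{-1}V^T\Gamma$. Let $I$ contain the rows of $J$, and let $r_0\in\operatorname{span}\{\gamma_0,A_i:i\in I\}$. Then $V(V^TV)^{-1}r_0$ lies in the subspace for $(I,J)$. Hence
\begin{equation}\label{eq:embed}
\|Y^Tr_0\|_2^2\approx_\eta\|r_0\|_{(V^TV)^{-1}}^2 .
\end{equation}
We obtain $Y$ from $H_0^{-1}V_0^T\Gamma$ by the Woodbury identity, and then form $W=Y^TU$. Every product involved has at most one dimension equal to $d$, and the others are $\tO(\sqrt dK^{O(1)})$. Since $\omega<5/2$, this takes time $\tO(d^{7/4}K^{O(1)})$.

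\paragraph{Inverse sketches.}
By the variational formula in (F4) and \eqref{eq:embed}, for every $i$,
\[
A_i^TM^{-1}A_i\approx_\eta\min_\mu\big\{\|Y^TA_i-W\mu\|_2^2+\|\mu\|_2^2\big\}=A_i^TY(I+WW^T)^{-1}Y^TA_i .
\]
So $Y(I+WW^T)^{-1}[\,I\ \ W\,]\,\Gamma'$ is an inverse sketch, for a fresh Gaussian $\Gamma'$ with $O(L/\eta^2)$ columns.

\paragraph{\textsc{Newton}.}
We first note that \eqref{eq:embed} applies to $\gamma$. By induction, all gradients and stored vectors in the subtree lie in the span of $\gamma_0$ and the at most $k$ rows encountered there. For gradients this follows from \eqref{eq:grad}. For stored vectors it follows from the construction below.

Write $H=H_1+UU^T$ with $H_1=V^TV$, and put $\Sigma=U^TH_1^{-1}U$, so that $W^TW\approx_\eta\Sigma$. For $x=H_1^{-1}r_0$ with $r_0$ in the span above, \eqref{eq:embed} estimates $\|x\|_{H_1}$. Lemma~\ref{lem:est} and \eqref{eq:trace} then give a vector $\hat u(x)$ with
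\[
\|\hat u(x)-U^Tx\|_2\le\eta\|x\|_{H_1}.
\]
Let $\mu_0$ minimize $\|Y^T(\gamma-U\mu)\|_2^2+\|\mu\|_2^2$. Put $x^{(0)}=H_1^{-1}(\gamma-U\mu_0)$ and $e_0=\mu_0-\hat u(x^{(0)})$. For $l\ge1$ put
\[
\mu_l=(I+W^TW)^{-1}e_{l-1},\qquad x^{(l)}=H_1^{-1}U\mu_l,\qquad e_l=e_{l-1}-\mu_l-\hat u(x^{(l)}).
\]
With $\xi_l=\hat u(x^{(l)})-U^Tx^{(l)}$, induction on $l$ gives
\begin{equation}\label{eq:resid}
\gamma-H\sum_{l'\le l}x^{(l')}=U\Big(e_l+\sum_{l'\le l}\xi_{l'}\Big).
\end{equation}

Let $\|\cdot\|_*$ be the norm of $(I+\Sigma)^{-1}$, which is at most the Euclidean norm. At a leaf $\|\gamma\|_{H^{-1}}^2=2\OPT\le2m$. So (F4) and \eqref{eq:embed} give $\|x^{(0)}\|_{H_1}^2+\|\mu_0\|_2^2\le3m$. Since $\|U^Tx\|_*\le\|x\|_{H_1}$, we get $\|e_0\|_*=O(\sqrt m)$. For $l\ge1$,
\[
\|x^{(l)}\|_{H_1}\le2\|e_{l-1}\|_*,\qquad e_l=\big(I-(I+\Sigma)(I+W^TW)^{-1}\big)e_{l-1}-\xi_l .
\]
The matrix in parentheses has operator norm $O(\eta)$ for $\|\cdot\|_*$. Hence $\|e_l\|_*\le\|e_{l-1}\|_*/2$ and $\sum_l\|\xi_l\|_2=O(\eta\sqrt m)$. By \eqref{eq:trace}, $\|\Sigma\|\le e^{O(hL)}$, so $\|e_l\|_2\le\eta\sqrt m$ after $O(hL)$ rounds. Finally, $\|Uy\|_{H^{-1}}\le\|y\|_2$ for all $y$. So by \eqref{eq:resid}, the sum of the $x^{(l)}$ is within $O(\eta\sqrt m)$ of $H^{-1}\gamma$ in the $H$-norm, as required.

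\begin{proof}[Proof of Theorem~\ref{thm:la}]
The levels above the anchors and the anchors' preprocessing cost $\tO(d^{\omega^*+o(1)}K^{O(1)})$. There are $\tO(K\sqrt d)$ remaining calls, each costing $\tO(d^{7/4}K^{O(1)})$. Since $\omega(1/2)\ge2$, we have $9/4\le\omega^*$.
\end{proof}

\section{Solving the linear program}

We now show that one residual problem reduces the optimality gap of the LP by a constant factor.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Add the $2d$ redundant constraints $|x_l-(x_0)_l|\le2R$. Since $P$ is bounded we have $n>d$, so this at most triples $n$. Put $\vartheta=\eps/(100R^2)$. We maintain a point $y$ and a number $\bar\eps$ with
\[
Ay-b\ge\vartheta(Ax_0-b),\qquad c^Ty-\mathrm{val}\le\bar\eps .
\]
Initially $y=x_0$ and $\bar\eps=R^2$. We stop when $\bar\eps\le\eps$.

Let $\tau_i=A_i^Ty-b_i$, so that $\X=P-y$. By \eqref{eq:start}, $\tau_i\ge\vartheta\|A_i\|_2/R$. Thus $|a_i^Tx|\le2R^2/\vartheta\le40^{-h}e^L$ on $\X$. Let $H_*$ be the sum of $a_ia_i^T$ over the added constraints. Then $H_*\succeq I/(9R^2)$, and always $T(w)\le d$. So Lemma~\ref{lem:weights} applies with $\hat a_i=a_i$ and $B=d$. Computing its sketches directly from \eqref{eq:JL} costs $d^{\omega+o(1)}K^{O(1)}$.

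As terms take the added constraints with weight $1$, and each row $i$ with probability $\pi_i=\min\{1,Sw_i\}$ and weight $w_i/\pi_i$. Set $v_j=a_{i(j)}$ and $q_j=0$, and multiply all weights by $10^4$. By (F1) and $\sigma_i(w)\le2$, condition (R1) holds. There are $O(Sd)$ terms, of total weight $\Theta(d)$.

Let $\Omega_0=L\sum_j\ell_j$, which bounds $|\sum_j\ell_j\phi(v_j^Tx)|$ on $\X$. Put $g=-(100\Omega_0/\bar\eps)c$. The resulting problem has size $101\Omega_0=O(dL)$, and
\[
\OPT\ge100\Omega_0(c^Ty-\mathrm{val})/\bar\eps-\Omega_0 .
\]
Theorem~\ref{thm:solve} therefore returns $x\in\X$ with $-c^Tx\ge(c^Ty-\mathrm{val})/8-\bar\eps/50$. Replace $y$ by $(1-\vartheta)(y+x)+\vartheta x_0$. This point satisfies the slack invariant, and its optimality gap is at most $0.895\bar\eps+\eps/100$. So we may replace $\bar\eps$ by $0.91\bar\eps$.

After $O(L)$ rounds, $y$ is feasible and $\eps$-optimal. Theorems~\ref{thm:solve} and~\ref{thm:la} bound the cost. All exponents of $K$ are absolute constants, so the choice of $K$ gives $d^{o(1)}K^{O(1)}=\tO(d^\delta)$.
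\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Run the same algorithm, storing all vectors and terms explicitly at every level. \textsc{Evaluate} is exact, and it and the construction of $G'$ take time $dK^{O(1)}$ apart from sampling. Every matrix to be inverted is symmetric and diagonally dominant, with $dK^{O(1)}$ nonzero entries. A system in such a matrix can be solved to relative error $e^{-2L}$ in the energy norm in time $\tO(dK^{O(1)})$~\cite{KMP}.

This implements \textsc{Newton}. It also implements \eqref{eq:JL}, because an error $e^{-L}$ in the $M$-norm of a column changes its inner product with $A_i$ by at most $e^{-L}\|A_i\|_{M^{-1}}$. There are $\tO(\sqrt dK^{O(1)})$ calls to the primitives, and $r\le2$.
\end{proof}

\end{document}
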